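# Parallel Greedy Best-First Search with Tight Bounds on Expansions and Rounds Relative to Sequential FIFO Search

Claude

*Autonomous unpublished manuscript*

## Abstract

With $k$ threads, the parallel greedy best-first search (GBFS) algorithm OBAT expands at most $N+k|p|$ states. Here $N$ and $p$ are the expansion count and solution of sequential GBFS under its *worst* tie-breaking policy, and no speedup is guaranteed. We propose Dry Run Order (DRO), whose bounds refer to the policy actually in use, provided that it is FIFO, optionally preceded by a fixed secondary ranking of states. DRO expands at most $N+(k-1)(|p|-1)$ states. It finds a solution within $|p|+\lfloor (N-|p|)/k\rfloor$ rounds of parallel expansion, where queue operations are not charged. No deterministic algorithm guarantees fewer rounds, and none that guarantees this many has a better expansion bound. For every $\epsilon>0$, a variant expands at most $(1+\epsilon)N$ states. In terms of $N$ and the depth of the sequential search, its worst-case number of rounds is optimal up to a constant factor among deterministic algorithms with this overhead.

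## 1 Introduction

Greedy best-first search (GBFS; Doran and Michie 1966) underlies many satisficing planners, and much of its time goes into generating and evaluating successors. A parallel version should divide this work among threads without adding much to it. This is difficult because one expansion made out of order can reveal a large region of low heuristic values that the sequential search never enters. Straightforward parallelizations can therefore expand arbitrarily more states than GBFS (Kuroiwa and Fukunaga 2020).

Earlier work controls this risk by making threads wait. PUHF (Kuroiwa and Fukunaga 2020) expands a state only if GBFS would do so under some tie-breaking policy. Shimoda and Fukunaga (2025a) showed that this still allows unbounded overhead. They introduced One Bench At a Time (OBAT), which expands at most $N+k|p|$ states, maximized over all tie-breaking policies. Related work improves the evaluation rate of these algorithms (Shimoda and Fukunaga 2025b), but we know of no stronger bound for a cooperative parallel GBFS.

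OBAT's bound leaves three gaps. The worst policy may be arbitrarily worse than the one the planner uses. As a ratio, the bound only gives a factor of $k+1$. Finally, it does not imply that additional threads help at all.

We close these gaps for *FIFO-based* policies, which include the FIFO policy used in the evaluation of OBAT. Let $N$, $p$ and $D$ be the expansion count, solution and search tree depth of GBFS under the given policy. We measure time in rounds of at most $k$ simultaneous expansions and account for queue operations separately. Our contributions are:

1. We propose Dry Run Order (DRO), which expands at most $N+(k-1)(|p|-1)$ states. It finds some solution within $|p|+\lfloor (N-|p|)/k\rfloor$ rounds. If allowed to continue, it returns $p$ itself within $D+\lfloor (N-D)/k\rfloor$ rounds.
2. For every $\epsilon>0$, a variant returns $p$ after at most $(1+\epsilon)N$ expansions and $N/k+O(D\log_{1+\epsilon}(1+\epsilon N/D))$ rounds.
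3. We prove lower bounds for deterministic algorithms. The first round bound in (1) is exactly optimal, and achieving it forces the overhead in (1). The trade-off in (2) is optimal up to a constant factor in the number of rounds.

Sec. 2 gives background, and Sec. 3 shows two limitations of OBAT. We then present and analyze DRO (Sec. 4–5), reduce its overhead (Sec. 6), and remove its synchronization barriers (Sec. 7). Sec. 8 proves the lower bounds, including one showing that the first round bound cannot hold for LIFO tie-breaking.

## 2 Preliminaries and Background

**State Space Topology.** A topology consists of a finite set of states $S$, an initial state $s_{init}$, a set of goals, an ordered successor list $succ(s)$ for each state, and a heuristic $h:S\to\mathbb R$. Goals have $h=0$ and no successors. We assume that $s_{init}$ is not a goal and that a goal is reachable. Cycles and multiple paths to a state are allowed. The length $|p|$ of a path is its number of transitions.

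**Greedy Best-First Search.** GBFS starts with $s_{init}$ in *Open* and repeatedly *selects* and removes a state of minimum $h$. It stops if this state is a goal. Otherwise it *expands* the state, i.e., generates and evaluates its successors. Those not yet in *Closed* are inserted into *Open* and *Closed* in list order.

**Definition 1.** A tie-breaking policy is *FIFO-based* if, for some fixed $\tau:S\to\mathbb R$, it selects a state that lexicographically minimizes $f(s)=(h(s),\tau(s))$, and among those the one inserted first.

Plain FIFO has constant $\tau$. Other examples are a secondary heuristic and a random key per state. We fix one such policy, and "GBFS" refers to it unless stated otherwise.

**Definition 2.** For $X\subseteq S$, the *run* $R_X$ is GBFS with two changes: states outside $X$ are treated as having no successors, and the search continues past goals until *Open* is empty. We write $u\prec v$ if $R_S$ selects $u$ before $v$.

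The *parent* of a state is the state whose expansion inserts it in $R_S$. Let $\pi(s)$ be the resulting tree path from $s_{init}$ to $s$, and let $d(s)$ be its number of states. Let $g$ be the first goal under $\prec$. GBFS returns $p=\pi(g)$ and expands exactly the states $s\prec g$. We call these states *needed* and all others *surplus*. We put

$$N=|\{s: s\prec g\}|,\qquad D=\max_{s\prec g}d(s),$$

so that $1\le |p|\le D\le N$.

**Parallel Algorithms.** A *$k$-thread algorithm* initially knows only $s_{init}$. In each *round* it expands at most $k$ known states and learns their successors, with their evaluations and goal status. It must terminate on every topology, and may do so only after generating a goal.

Following Kuroiwa and Fukunaga (2020), $A$ is *$t$-bounded* relative to $B$ if on every topology it makes at most $t$ times as many expansions as $B$. It is *pathological* relative to $B$ if there is no such $t$. An algorithm is *BTS-constrained* if every state it expands is expanded by GBFS under some tie-breaking policy. The name refers to the bench transition system, which characterizes these states (Heusner, Keller, and Helmert 2017).

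**OBAT.** When OBAT expands a state that has a successor of smaller $h$, it puts the state in a queue *Deferred*. The successors enter *Open* only when the state leaves that queue. Successors of other states enter *Open* at once. A state may leave either queue only if its $h$-value is minimal among both queues and the states being expanded, and *Deferred* wins ties. OBAT is BTS-constrained.

**Theorem 1** (Shimoda and Fukunaga 2025a). OBAT expands at most $\max_\rho\,(N_\rho+k|p_\rho|)$ states, where $N_\rho$ and $p_\rho$ are the expansion count and solution of GBFS under tie-breaking policy $\rho$.

**Scheduling in Sequential Order.** Our round counts use the list scheduling argument of Graham (1969): each round either is full or advances a critical path. Li and Wah (1990) obtained bounds of this type for tree search with priorities that are monotone along paths. Blelloch, Gibbons, and Matias (1999) showed that prioritizing a task graph by a sequential schedule limits the number of prematurely executed tasks to about $k$ times its depth. Our expansion bound follows their idea.

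These results do not directly cover GBFS. Its priorities are not monotone, and the relative order of two known states can depend on unexplored transitions. Lemma 1 below overcomes this.

Speculating with idle threads and caching the results is also a known technique. It has been used with PUHF (Kuroiwa and Fukunaga 2020) and with A\* (Bakhshalipour, Qadri, and Guri 2021). Archibald et al. (2018) prevent slowdowns in branch and bound by keeping one worker on the sequential order. What we add is a choice of speculative states for which both waste and speedup can be bounded.

## 3 Two Limitations of OBAT

The maximum in Theorem 1 cannot be replaced by the term for the policy that OBAT itself uses.

**Proposition 1.** For $k\ge2$, OBAT with FIFO queues is pathological relative to GBFS with FIFO tie-breaking.

*Proof.* Let $succ(s_{init})=(a_1,b_1)$, and add the paths

$$a_1\to a_2\to a_3\to a_4\to g,\qquad b_1\to b_2\to l_1\to\dots\to l_x .$$

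The states $a_2$, $a_4$ and all $l_i$ have $h=1$. The other non-goal states have $h=2$. GBFS expands $s_{init},a_1,a_2,b_1,a_3,a_4$, so $N=6$.

Run OBAT with equal expansion times, handling simultaneous completions in the order they were started. It expands $a_1$ and $b_1$ together, so $b_2$ enters *Open* before $a_3$. After $a_2$, it expands $b_2$ and $a_3$. Both are deferred, and $b_2$ is released first. All of $l_1,\dots,l_x$ are then expanded before $a_3$ is released, and $x$ is arbitrary. ∎

The second limitation is caused by the BTS constraint itself. For $1\le i\le m$ and $x\ge1$, define the *comb* $\mathcal C_i$ as follows. The initial state has $m$ successors, each the first state of a line of $x$ states. All states on line $j$ have $h=j$. The last state, or *tip*, of line $i$ leads to the goal, and the other tips have no successors. GBFS meets no ties and expands lines $1,\dots,i$ in order. Thus $N=1+ix$ and $|p|=D=x+1$ under every policy.

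For a deterministic algorithm, define its *common run* by reporting "no successors" for each tip until all tips have been expanded. Let $r_i$ be the round in which tip $i$ is first expanded. On $\mathcal C_i$ the algorithm makes the same choices through round $r_i$ and cannot stop earlier. In particular, $r_i$ is finite.

**Proposition 2.** For every $k$, a deterministic BTS-constrained algorithm needs at least $N$ rounds on $\mathcal C_m$.

*Proof.* The algorithm may not expand line $i+1$ on $\mathcal C_i$. In the common run, that line is therefore untouched through round $r_i$, so $r_{i+1}\ge r_i+x$. Since $r_1\ge1+x$, we get $r_m\ge1+mx=N$. ∎

A speedup guarantee thus requires expanding states that may lie outside the BTS.

## 4 Dry Run Order (DRO)

DRO separates expanding a state from letting the result influence the search. It keeps the *Open* and *Closed* lists of one sequential GBFS. As in OBAT, an expanded state may wait in *Deferred* with its successors stored. In DRO every expanded state does so, and it is *committed* only when the sequential search selects it.

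To choose the next expansions, DRO makes a *dry run*: it continues the sequential search using only stored successor lists. When it selects a state that has not been expanded, it adds the state to a batch and proceeds as though the state were a dead end. The dry run is then undone, and the batch is expanded in parallel.

In Algorithm 1, `Insert(s)` goes through the stored list $succ(s)$ and adds each state not in *Closed* to *Open* and *Closed*, with parent $s$.

**Algorithm 1: Dry Run Order (DRO)**

```
 1  Open ← {s_init}; Closed ← {s_init}; Deferred ← ∅
 2  loop
 3      while top(Open) ∈ Deferred do                       ▷ commit
 4          s ← pop(Open); remove s from Deferred; Insert(s)
 5      if top(Open) is a goal then return the path to it
 6      q ← k                                               ▷ width
 7      B ← ∅                                               ▷ batch
 8      while |B| < q, Open ≠ ∅ and top(Open) is not a goal do
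 9          s ← pop(Open)                                   ▷ dry run
10          if s ∈ Deferred then Insert(s) else add s to B
11      restore Open, Closed and parents to their values at line 7
12      for s ∈ B in parallel do expand s and store succ(s)
13      Deferred ← Deferred ∪ B
```

With *early termination*, DRO also stops as soon as line 12 generates a goal, and returns a path to it through the stored transitions.

Let $X$ be the set of states expanded before a round. The *head* of the round is the first state under $\prec$ that is outside $X$. After lines 3–4, the committed states are exactly those preceding the head, and the head is $top(Open)$. The runs $R_X$ and $R_S$ agree up to this point, and lines 8–10 continue $R_X$.

Every batch contains its head, no goal is expanded, and no state is expanded twice. Without early termination, DRO therefore returns $p$ after at most $N$ rounds. These facts hold for any choice of widths $1\le q\le k$ in line 6.

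**Example of DRO Search Behavior.** With $k=2$ on the topology of Proposition 1, the batches are

$$\{s_{init}\},\ \{a_1,b_1\},\ \{a_2,b_2\},\ \{a_3,l_1\},\ \{a_4,l_2\}.$$

Although $h(l_1)<h(a_3)$, the fourth dry run selects $a_3$ first, because $l_1$ appears only after $b_2$ is selected. The line that trapped OBAT receives only the spare thread.

## 5 Analysis of Expansions and Rounds of DRO

A dry run need not select states in the order $\prec$, since missing transitions can change both parents and insertion times. However, a state whose true ancestors have been expanded cannot be overtaken.

**Lemma 1.** Let $v$ be reachable, and let $X$ contain every state of $\pi(v)$ other than $v$. Then $R_X$ selects $v$, and every state $u$ that it selects before $v$ satisfies $u\prec v$.

*Proof.* We use induction on $d(v)$. The case $v=s_{init}$ is immediate. Otherwise let $a$ be the parent of $v$. By induction, $R_X$ selects $a$, and before that only states $\prec a$. None of these has $v$ as a successor, because $a$ is the first state to generate $v$ in $R_S$. Since $a\in X$, the run $R_X$ inserts $v$ while processing $a$, and eventually selects it.

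A state that $R_X$ inserts before $v$ is $s_{init}$, or a successor of a state $\prec a$, or precedes $v$ in $succ(a)$. In each case $R_S$ also inserts it before $v$. Call this fact $(*)$.

Suppose that $R_X$ selects some $u\not\prec v$ before $v$, and take the first such $u$. It is selected after $a$, so $v$ is in *Open* at that time. There are two cases.

- $f(u)<f(v)$. The state that inserted $u$ in $R_X$ was selected before $u$, so it is $\prec v$ by the choice of $u$. Hence $R_S$ inserts $u$ before it selects $v$. As $f(u)<f(v)$, this gives $u\prec v$.
- $f(u)=f(v)$, and $R_X$ inserted $u$ before $v$. By $(*)$, so does $R_S$, and the FIFO rule gives $u\prec v$.

Both cases contradict the choice of $u$. ∎

Call a round *critical for $u$* if its batch contains a state of $\pi(u)$. At most $d(u)$ rounds are critical for $u$. At most $|p|$ are critical for $g$, since $g$ is never expanded.

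**Lemma 2.** Let $u\preceq g$. Consider a round of width $q$ that starts with $u\notin X$ and is not critical for $u$. Every state in its batch is $\prec u$. The batch has exactly $q$ states, unless $u=g$ and all other states of $p$ are in $X$.

*Proof.* Let $v$ be the first state of $\pi(u)$ outside $X$, so $v\preceq u\preceq g$. By Lemma 1, $R_X$ selects $v$, and before that only states $\prec v$, none of which is a goal. The dry run does not pop $v$, since that would put $v$ in the batch. Hence it pops only states $\prec v$.

Outside the exceptional case we have $v\prec g$, so $v$ is not a goal either. The dry run then cannot have ended with an empty *Open* or a goal on top, so it ended with $|B|=q$. ∎

Lemma 2 gives both main bounds.

**Theorem 2.** For every topology, every FIFO-based policy and any widths $1\le q\le k$, DRO expands at most
$$N+(k-1)(|p|-1)$$
states, with or without early termination.

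*Proof.* By Lemma 2 with $u=g$, surplus states are expanded only in rounds critical for $g$. There are at most $|p|$ such rounds. Each expands a needed state, and hence at most $k-1$ surplus states. One of them is the first round, which expands only $s_{init}$. ∎

**Theorem 3.** For every topology and every FIFO-based policy, DRO with width $k$ satisfies the following.

1. With early termination, it finds a solution within $|p|+\lfloor (N-|p|)/k\rfloor$ rounds.
2. Without early termination, it returns $p$ within $D+\lfloor (N-D)/k\rfloor$ rounds.

*Proof.* (1) No round starts with the parent of $g$ in $X$. By Lemma 2, each round not critical for $g$ therefore expands $k$ of the $N-|p|$ needed states off $p$. At most $|p|$ rounds are critical.

(2) Let $u\prec g$ be the head of the last round. Every round starts with $u\notin X$, so each round not critical for $u$ expands $k$ of the $N-d(u)$ needed states off $\pi(u)$. There are thus at most $d(u)+\lfloor (N-d(u))/k\rfloor$ rounds. This expression is nondecreasing in $d(u)$, and $d(u)\le D$. ∎

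The bound of Theorem 2 is smaller than that of Theorem 1 on every topology. On the topology of Proposition 1, it is smaller by an unbounded factor. On the comb $\mathcal C_m$, DRO takes at most $1+x+(m-1)x/k$ rounds, compared with $1+mx$ for OBAT.

If the BTS constraint is desired, the dry run can be stopped before the first state that was not in *Open* with minimum $h$ at line 7. This only reduces widths, so Theorem 2 still applies. By Proposition 2, the speedup guarantee is then lost.

Dry runs generate and evaluate nothing, but they do use queue operations. Their length is bounded as follows.

**Proposition 3.** At line 7, $|Deferred|\le(k-1)(D-1)$. Each dry run therefore pops at most $kD$ states.

*Proof.* Let $u$ be the head. Deferred states come after $u$ under $\prec$, so by Lemma 2 they were expanded in rounds critical for $u$. There have been at most $d(u)-1$ such rounds. Each expanded a proper ancestor of $u$ and at most $k-1$ other states. A dry run pops only deferred states and at most $k$ others. ∎

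## 6 DRO$_\epsilon$: DRO with Arbitrarily Small Overhead

When $N$ is close to $|p|$, Theorem 2 still permits about $kN$ expansions. DRO$_\epsilon$ avoids this by widening its batches only as states are committed. It keeps a depth estimate $\Delta$, initially 1, and a counter $c$, initially 0, that is incremented at each commit. Line 6 becomes:

```
u ← top(Open)
if d(u) > Δ then Δ ← least power of two ≥ d(u); c ← 0
q ← min(k, 1 + ⌊εc/Δ⌋)
```

The ancestors of the head are committed, so $d(u)$ is known. The algorithm needs no knowledge of $N$ or $D$. Define

$$F(n,\delta)=\delta\log_{1+\epsilon}(1+\epsilon n/\delta).$$

This function increases in both arguments, and $F(n,\delta)\ge\delta$ for $n\ge\delta$.

**Theorem 4.** For every $\epsilon>0$, topology and FIFO-based policy, DRO$_\epsilon$ returns $p$ after at most
$$N+\min\{\epsilon N,\ (k-1)(|p|-1)\}$$
expansions and at most $N/k+34F(N,D)$ rounds.

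*Proof.* A *phase* is a maximal sequence of rounds with the same $\Delta$. In any round, $c$ counts the states $s$ with $u_0\preceq s\prec u$, where $u_0$ is the first head of the phase and $u$ is the current head. Let $u^*$ and $c^*$ be the head and counter of the last round of a phase. Then $d(u^*)\le\Delta$, every round of the phase starts with $u^*\notin X$, and the values $c^*$ of all phases sum to at most $N$.

*Expansions.* By Lemma 2, a round of the phase can expand a surplus state only if it is critical for $u^*$. There are at most $\Delta$ such rounds, each with at most $q-1\le\epsilon c^*/\Delta$ surplus states. Summing over phases gives at most $\epsilon N$ surplus states. Theorem 2 gives the other term of the minimum.

*Rounds of width $k$.* At most $\Delta$ of these rounds in a phase are critical for $u^*$. Each of the others expands $k$ states $s$ with $u_0\preceq s\prec u^*$. The phase thus has at most $\Delta+c^*/k$ rounds of width $k$.

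*Rounds of smaller width.* Widths never decrease within a phase, so these rounds come first. If there are any, number them $0,\dots,M-1$, and let $c_r$ and $q_r$ be the counter and width of round $r$. Put $y_r=\epsilon c_r/\Delta$. Then $2q_r=2+2\lfloor y_r\rfloor\ge1+y_r$.

Suppose $r'=r+3\Delta<M$, and let $u$ be the head of round $r'$. Since $d(u)\le\Delta$, at least $2\Delta$ of the rounds $r,\dots,r'-1$ are not critical for $u$. By Lemma 2, each of them expands at least $q_r$ states $\prec u$. These states are counted in $c_{r'}$ but not in $c_r$. Hence $c_{r'}\ge c_r+\Delta(1+y_r)$, that is,

$$1+y_{r'}\ge(1+\epsilon)(1+y_r).$$

Since $0\le y_r\le\epsilon N/\Delta$ throughout, we get $\lfloor (M-1)/(3\Delta)\rfloor\le\log_{1+\epsilon}(1+\epsilon N/\Delta)$. Thus $M\le3\Delta+3F(N,\Delta)$.

*Summing over phases.* The total number of rounds is at most

$$N/k+\sum_\Delta\bigl(4\Delta+3F(N,\Delta)\bigr),$$

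where $\Delta$ ranges over distinct powers of two below $2D$. Write $F=F(N,D)$ and $z=\epsilon N/D$. We have $\sum\Delta<4D\le4F$.

If $z\ge1$, then $1+2^jz\le(1+z)^{j+1}$ for all $j\ge0$, so $F(N,D/2^j)\le(j+1)2^{-j}F$. Also $F(N,2D)\le2F$. By monotonicity,

$$\sum_\Delta F(N,\Delta)\le2F+\sum_{j\ge0}(j+1)2^{-j}F=6F,$$

and the total is at most $N/k+34F$.

If $z<1$, then $\ln(1+z)\ge z\ln2$ and $\ln(1+\epsilon)\le\epsilon$ give $F\ge N\ln2$. The claim then holds because there are at most $N$ rounds. ∎

Thus DRO$_\epsilon$ is $(1+\epsilon)$-bounded relative to GBFS for every number of threads. For $\epsilon\le1$, the inequality $\ln(1+z)\le\ln k+z/k$ simplifies the round bound to $O(N/k+(D/\epsilon)\log k)$.

## 7 DRO$_A$: DRO without Barriers

Algorithm 1 waits for its whole batch. Its expansion bound is therefore independent of thread speeds, but one slow expansion delays every thread. The asynchronous variant DRO$_A$ instead limits how often an unfinished expansion may be overtaken.

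Fix an integer $w\ge k-1$. Let $X$ be the set of states whose expansion has finished, and call a state *active* while it is being expanded. Each state has a counter, initially 0. An idle thread does the following under a lock.

1. It commits what it can and continues $R_X$ until this selects a state $s$ that is neither in $X$ nor active. Let $U$ be the set of active states selected before $s$. It then undoes the dry run.
2. If $s$ exists and every counter in $U$ is below $w$, it increments those counters and makes $s$ active.

The thread then releases the lock. It expands $s$ if step 2 succeeded, and otherwise waits for the next expansion to finish. Finished expansions are recorded under the same lock. The search stops when one of them has generated a goal.

**Theorem 5.** For every topology, FIFO-based policy and timing of the threads, DRO$_A$ starts at most $N+w(|p|-1)$ expansions.

Suppose further that operations under the lock take no time and that expanding $s$ takes time $t(s)\in(0,1]$. Let $W=\sum_{s\prec g}t(s)$ be the sequential running time. Then DRO$_A$ stops by time
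$$\frac Wk+\frac{N-W}{w+1}+2|p|.$$

*Proof.* At any moment before the search stops, let $v$ be the first state of $p$ outside $X$. No goal has been generated by a finished expansion, so $v\ne g$. By Lemma 1, $R_X$ selects $v$ before any surplus state. A surplus expansion can therefore start only when $v\in U$, and it increments the counter of $v$. Here $v\ne s_{init}$, since no other state is known while $s_{init}\notin X$. This proves the expansion bound.

Call a time $\theta$ before termination *clean* if no state of $p$ was started in $[\theta-2,\theta]$. The other times have total length at most $2|p|$. Ignore the finitely many times at which expansions start or finish.

At a clean time, every state started in $[\theta-1,\theta]$ is needed, because a surplus expansion starts only while a state of $p$ is active. Moreover $v$ is not active, so step 1 would find a state $s$. Hence either all $k$ threads are busy, or some active state $u$ has counter $w$.

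Give each needed state started in $[\theta-1,\theta]$ weight $1/k$ if it is still active, and weight $1/(w+1)\le1/k$ otherwise. In the first case, the active states have total weight 1. In the second, $u$ and the $w$ states that raised its counter all started in $[\theta-1,\theta]$, and they have total weight at least 1.

Integrating over $\theta$, a needed state $s$ contributes at most $t(s)/k+(1-t(s))/(w+1)$. The clean times therefore have total length at most $W/k+(N-W)/(w+1)$. ∎

With $w=k-1$, DRO$_A$ has the expansion bound of Theorem 2 and time at most $N/k+2|p|$.

## 8 Lower Bounds

The following bounds apply to all deterministic $k$-thread algorithms, whether or not they resemble GBFS. The topologies in Theorems 6 and 7 produce no ties, so $N$, $p$ and $D$ do not depend on the policy.

**Theorem 6.** Let $A$ be a deterministic $k$-thread algorithm.

1. For all integers $2\le\ell\le n$, there is a topology with $|p|=\ell$ and $N\le n$ on which $A$ takes at least $\ell+\lfloor(n-\ell)/k\rfloor$ rounds.
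2. Suppose $A$ always finishes within $|p|+\lfloor(N-|p|)/k\rfloor$ rounds. Then for every $\ell\ge2$ there is a topology with $|p|=\ell$ on which it expands at least $N+(k-1)(|p|-1)$ states.

*Proof.* (1) Give $s_{init}$ exactly $m=n-\ell+1$ successors with distinct $h$-values above 1. One of them begins a line of $\ell-1$ states leading to the goal, with $h=1$ on the rest of the line. The others are dead ends. Whichever successor begins the line, $|p|=\ell$ and $N\le n$.

Report dead ends until the round in which $A$ expands the last of these successors, and let that one begin the line. The number of rounds is at least
$$1+\lceil m/k\rceil+(\ell-2)=\ell+\lfloor(n-\ell)/k\rfloor.$$

(2) Put $v_{0,1}=s_{init}$. For $1\le j<\ell$, give $v_{j-1,1}$ the successors $v_{j,1},\dots,v_{j,k}$, with $h(v_{j,i})=(\ell-j)k+i$. Let $v_{\ell-1,1}$ lead to the goal, and let the remaining states be dead ends. Then $N=|p|=\ell$.

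Fix $j\ge1$ and $i$. Modify the topology so that $v_{j,i}$ leads only to the goal and the other states of level $j$ are dead ends. Now $|p|=j+1$ and $N=j+i$, so $A$ must finish within $j+1$ rounds. It must therefore expand $v_{j,i}$ in round $j+1$, the earliest possible round.

The two topologies are indistinguishable during the first $j$ rounds, so $A$ also expands $v_{j,i}$ in the original one. This holds for all $j$ and $i$, giving $1+k(\ell-1)=N+(k-1)(\ell-1)$ expansions. ∎

Next we show that the logarithm in Theorem 4 is necessary, even if overhead is measured against the worst policy.

**Theorem 7.** Let $\epsilon>0$, and let $A$ be a deterministic $k$-thread algorithm that is $(1+\epsilon)$-bounded relative to GBFS with worst-case tie-breaking. For all integers $2\le\delta\le n$, there is a topology with $N\le n$ and $D=\delta$ on which $A$ takes at least $\max\{n/(2k),\,F(n,\delta)/32\}$ rounds.

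*Proof.* Use the combs of Sec. 3 with $x=\delta-1$ and $m=\lfloor(n-1)/x\rfloor$. Each has $N\le n$ and $D=\delta$. Also $x\ge\delta/2$ and $n\le(m+1)x\le2mx$.

In the common run, let $\sigma_i=\max_{j\le i}r_j$. On one of the combs $A$ takes at least $\sigma_m$ rounds, so it suffices to bound $\sigma_m$. All lines are expanded by then, which gives $\sigma_m\ge mx/k\ge n/(2k)$.

Through round $\sigma_i$, the common run makes the same choices as the run on some $\mathcal C_j$ with $j\le i$. It has therefore made at most $(1+\epsilon)(1+ix)$ expansions. These include $s_{init}$ and all of the first $i$ lines. At most $\epsilon(1+ix)\le2\epsilon ix$ expansions remain for later lines, so at most $4\epsilon i$ later lines have $x/2$ or more states expanded.

Let $i'=i+\lfloor4\epsilon i\rfloor+1$. If $i'\le m$, one of the lines $i+1,\dots,i'$ has more than $x/2$ unexpanded states after round $\sigma_i$. A line advances by at most one state per round, so $\sigma_{i'}\ge\sigma_i+x/2$.

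Start from $i_1=1$, where $\sigma_1\ge x$, and iterate $i\mapsto i'$. Since $1+4\epsilon i'\le(1+4\epsilon)(1+4\epsilon i)$, the $j$-th index satisfies $1+4\epsilon i_j\le(1+4\epsilon)^j$. Thus $i_j\le m$ whenever $j\le\lambda$, where $\lambda=\log_{1+4\epsilon}(1+4\epsilon m)\ge1$. It follows that

$$\sigma_m\ge\lfloor\lambda\rfloor\,x/2\ge\lambda\delta/8 .$$

Finally, $1+4\epsilon\le(1+\epsilon)^4$ and $4m\ge n/\delta$ give $\lambda\ge\frac14\log_{1+\epsilon}(1+\epsilon n/\delta)$. ∎

By Theorems 4 and 7, the optimal worst-case number of rounds for deterministic $(1+\epsilon)$-bounded search, over topologies with $N\le n$ and $D\le\delta$, is

$$\Theta\!\left(\frac nk+\delta\log_{1+\epsilon}\Bigl(1+\frac{\epsilon n}{\delta}\Bigr)\right)$$

for all $2\le\delta\le n$. The constants are independent of all parameters.

Finally, some restriction on tie-breaking is necessary in Theorem 3(1).

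**Proposition 4.** For all $k,x\ge1$ and every deterministic $k$-thread algorithm, there is a topology on which GBFS with LIFO tie-breaking expands $x+3$ states and returns a solution of length 3, while the algorithm needs more than $x$ rounds.

*Proof.* Let $s_{init}$ lead to a line $a_1\to\dots\to a_x$ with $h=1$ and to a state $b$ with $h=2$. The successors of $b$ are $e_1,\dots,e_{kx}$, all with $h=3$. One of them, $e_j$, leads to the goal, and the others are dead ends. The successors of $a_x$ are the $e_i$ with $i\ne j$.

GBFS expands $s_{init}$, the line, and then $b$, which inserts only $e_j$. LIFO selects $e_j$ next, and then the goal.

In its first $x$ rounds, the parallel algorithm cannot expand $a_x$ and expands fewer than $kx$ of the $e_i$. Report these as dead ends, and choose $e_j$ among the rest. ∎

## 9 Conclusion

For FIFO-based tie-breaking, DRO replaces the worst-case policy in OBAT's bound with the policy actually in use. It also finds a solution in a worst-case optimal number of rounds among deterministic algorithms. DRO$_\epsilon$ reduces the overhead factor from $k+1$ to $1+\epsilon$, at a cost in rounds that is optimal up to a constant factor in the same sense.

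These results concern expansions and the time spent on them, and we have not evaluated DRO experimentally. A dry run may process up to $kD$ states to schedule $k$ expansions, so the round bounds translate into wall-clock speedup only when generation and evaluation dominate the queue operations. Maintaining the dry run incrementally and extending the lower bounds to randomized algorithms are left open.
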